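# An Accelerated Monotone Adaptive Trust Region Algorithm for Convex Quasi-Self-Concordant Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive radii and non-monotonic acceptance tests are two standard ways to speed up trust region methods. We determine how much they can achieve when the trial steps follow the negative gradient and the objective is convex and quasi-self-concordant with constant $M$. Let $L$ bound the Hessian on the initial level set, let $R$ bound the initial distance to a minimizer, and put $\kappa=LR/\varepsilon$ and $\chi=1+MR$. For every $\eta>0$, we construct a radius rule that finds a gradient of norm at most $\varepsilon$ in $O(\chi^{1/3}\kappa^{1/2+\eta})$ gradient evaluations, provided that $\kappa\ge\max\{2,\chi^{2/3}\}$. It uses no momentum, and every accepted step passes the monotone ratio test. Conversely, if $\kappa$ is large and $\chi\le\sqrt\kappa$, there is a high-dimensional function on which every sequence of radii that keeps the iterates in the initial level set needs $\Omega(\chi^{1/3}\kappa^{1/2}/\ln\kappa)$ steps. In this range, the monotone rule is therefore nearly optimal, and the classical non-monotonic tests cannot improve its exponents.

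**Keywords:** trust region algorithm; adaptive radius; non-monotonic technique; acceleration; quasi-self-concordance

**MSC:** 49M37; 65K05; 90C25; 90C60

## 1. Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n}h(x).\tag{1}$$

Write $h_k=h(x_k)$ and $g_k=\nabla h(x_k)$. A trust region method obtains its trial step $t_k$ from

$$\min\ \varpi_k(t)=g_k^Tt+\tfrac12t^TB_kt\quad\text{s.t.}\quad\|t\|\le\Delta_k,\tag{2}$$

and requires an accepted step to satisfy

$$r_k=\frac{\hat h_k-h(x_k+t_k)}{\varpi_k(0)-\varpi_k(t_k)}\ge\mu,\qquad 0<\mu<1.\tag{3}$$

The monotone test has $\hat h_k=h_k$. Grippo et al. [1] take $\hat h_k$ to be the largest of several recent values, Zhang and Hager [2] take a weighted average, and Ahookhosh and Amini [3] combine the largest recent value with $h_k$. In each case $\hat h_k\le\max_{j\le k}h_j$, so the iterates remain in

$$\mathcal L=\{x:h(x)\le h(x_0)\}.$$

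Adaptive rules tie the radius to the gradient, as in Zhang et al. [4]. Xu et al. [5] use

$$\Delta_k=c_k\|g_k\|\lambda_k,$$

where $\lambda_k$ averages reciprocals of Geršgorin row sums and the multiplier $c_k$ is driven by a non-monotonic ratio. Their motivation is that a better radius saves iterations, and that enforced monotonicity slows the method on ill-conditioned problems. They prove global convergence under the assumption that $c_k$ is bounded, and support the gain in speed by experiments.

This leaves two questions. How much can the best multiplier rule gain? How much of that gain needs a non-monotonic test?

To separate the effect of the radius from that of the model, we take $B_k=0$ and $\lambda_k=1/L$, where $L$ is an upper bound for the Hessian, such as a Geršgorin bound. Then

$$\Delta_k=c_k\|g_k\|/L,\qquad t_k=-c_kg_k/L.\tag{4}$$

On smooth convex functions, $c_k=1$ gives an error $O(N^{-1})$ after $N$ steps, while momentum gives $O(N^{-2})$ [6]. For quadratics, Chebyshev multipliers close this gap [7], and stable orderings of them are known [8,9]. Long steps also help beyond quadratics [10]. The silver schedule, which may increase $h$, gives about $O(N^{-1.271})$ [11], and a recent adaptive rule gives $O(N^{-1.275})$ [12].

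More is known under further assumptions. Random steps give the accelerated asymptotic rate on separable strongly convex functions [13]. Large non-monotone steps accelerate logistic regression on linearly separable data, where no minimizer exists [14]. For Lipschitz Hessians, He and Jiang [15] and Liu et al. [16] reach the nonconvex exponent $7/4$ by stepsizes alone, and [16] also treats convex functions.

We work with quasi-self-concordant functions [17–19], whose third derivative is at most $M$ times the second in the sense of H3 below. This class contains convex quadratics, logistic regression, log-sum-exp functions and sums of exponentials. It includes the Raydan, Diagonal 2 and Diagonal 5 test problems of [5]. Suppose that a minimizer lies within distance $R$ of $x_0$, and put

$$\kappa=LR/\varepsilon,\qquad\chi=1+MR.$$

We prove two results.

- For every $\eta>0$, a monotone rule of the form (4) reaches $\|g_k\|\le\varepsilon$ in $O(\chi^{1/3}\kappa^{1/2+\eta})$ gradient evaluations when $\kappa\ge\max\{2,\chi^{2/3}\}$. The constant is independent of $n$ (Theorem 1).
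- When $\kappa$ is large and $\chi\le\sqrt\kappa$, there is a function on which all nonnegative multipliers that keep the iterates in $\mathcal L$ need $\Omega(\chi^{1/3}\kappa^{1/2}/\ln\kappa)$ steps (Theorem 2).

The exponent $1/2$ is optimal for deterministic first-order methods already on quadratics [20]. To our knowledge, it had not been approached on the present class by steepest descent, with or without monotonicity. The constants in Theorem 1 are very large, so the result concerns complexity and is not a proposal for practical use.

Several ingredients have precedents. Nested short and long steps appear in [11,21], and [15] also surrounds long steps with shorter sequences. Gradient remainder bounds like (14) are standard for quasi-self-concordant functions [19]. The power $(MR)^{2/3}$, which here counts epochs, also counts oracle calls in the momentum method of Carmon et al. [18]. The main new step is Lemma 7. It shows that an epoch either completes a Chebyshev schedule or reduces the gradient norm, even if it travels much farther than $1/M$.

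Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 proves the lower bound. Section 5 concludes.

## 2. The New Algorithm

Fix an integer $p\ge9$ and set

$$K=2^p,\quad m=2p+1,\quad b=45m,\quad\tau_i=K^{2i}/3,\quad\Gamma_i=K^{50K}b^{3i}.$$

Note that $K\ge24m$ and $2^{m-1}=K^2$.

For $d=1,2,4,\dots,K$ and $1\le j\le d$, let $a_{d,j}=\sin^{-2}\frac{j\pi}{2d+1}$. These numbers lie in $[1,K^2]$ and satisfy the classical identities

$$F_d(\sin^2\theta):=\prod_{j=1}^d(1-a_{d,j}\sin^2\theta)=\frac{\sin(2d+1)\theta}{(2d+1)\sin\theta},\qquad\sum_{j=1}^da_{d,j}=\tfrac23d(d+1).\tag{5}$$

The *cycle* $\mathcal C_d$ lists each $a_{d,j}$ six times, in nondecreasing order. Its sum is $4d(d+1)\le8d^2$. Let $a_1,\dots,a_q$ be the concatenation of $\mathcal C_1,\mathcal C_2,\mathcal C_4,\dots,\mathcal C_K$. Then $q+1\le12K$ and $K^2\le\sum_ja_j\le11K^2$.

Define lists of multipliers, called *blocks*, by

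$$\mathcal B_0=(1),\qquad\mathcal B_{i+1}=(\mathcal B_i^m,\ \tau_ia_1,\ \mathcal B_i^m,\ \tau_ia_2,\ \dots,\ \tau_ia_q,\ \mathcal B_i^m),$$

where a power denotes repetition. The block $\mathcal B_{i+1}$ has *level* $i+1$. Its *children* are the displayed copies of $\mathcal B_i$, of which there are at most $12Km\le K^2/2$. Its *long steps* are the entries $\tau_ia_j$. Every multiplier is at least $1/3$, and induction gives

$$\text{length of }\mathcal B_i\le(13Km)^i,\qquad\tau_i\le\text{sum of }\mathcal B_i\le22\tau_i.\tag{6}$$

The algorithm monitors the change of slope along a trial step,

$$D_k(c)=g_k^T\bigl(g_k-\nabla h(x_k-cg_k/L)\bigr).$$

For convex $h$, this function is continuous and nondecreasing, with $D_k(0)=0$.

**Algorithm 1** An accelerated monotone adaptive trust region algorithm.

**Step 0.** Given $x_0,L,M,R,\varepsilon$ and $\mu$, set $\delta=\frac{1-\mu}{8}\chi^{-2/3}$ and $k=0$.

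**Step 1.** If $\|g_k\|\le\varepsilon$, stop.

**Step 2.** (Start an epoch.) Set $\Theta=\delta\|g_k\|^2$ and $S=0$. Let $J$ be the largest positive integer with

$$\Gamma_J^7\tau_J\,\chi\sqrt\Theta\le LR,\tag{7}$$

or $J=0$ if there is none. With $\Gamma=\Gamma_J$, use the schedule $(\mathcal B_0^\Gamma,\mathcal B_1^\Gamma,\dots,\mathcal B_J^\Gamma)$.

**Step 3.** Let $c_k$ be the next entry of the schedule. If $S+D_k(c_k)>2\Theta$, bisect $[0,c_k]$ and replace $c_k$ by a value with $\Theta\le S+D_k(c_k)\le2\Theta$.

**Step 4.** Take $\Delta_k$ and $t_k$ from (4). Set $x_{k+1}=x_k+t_k$, add $D_k(c_k)$ to $S$, and increase $k$ by one.

**Step 5.** If $S\ge\Theta$ or the schedule is exhausted, go to Step 1. Otherwise, go to Step 3.

An epoch is *interrupted* if it ends with $S\ge\Theta$, and *complete* otherwise. Only the last step of an interrupted epoch can be shortened.

**Remark 1.** The multipliers are unbounded, and this is necessary. Suppose that $c_k\le\bar c$, as assumed in [5]. For $\kappa\ge2$, $h(x)=\varepsilon x^2/R$ and $x_0=R$, iteration (4) needs at least $\kappa/(4\bar c)$ steps to reach $|h'|\le\varepsilon$.

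We make the following assumptions.

**H1:** The function $h\in C^3(\mathbb R^n)$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

**H2:** $\nabla^2h(x)\preceq LI$ for all $x\in\mathcal L$.

**H3:** $|\nabla^3h(x)[u,u,v]|\le M\|v\|\,u^T\nabla^2h(x)u$ for all $x\in\mathcal L$ and $u,v\in\mathbb R^n$.

## 3. Convergence Analysis

Dividing $h$ and $\varepsilon$ by $L$, we assume that $L=1$. Until Theorem 1, we consider one epoch that starts in $\mathcal L$ and number its iterates from zero.

Let $\bar T$ be the sum of its schedule, and put $\Lambda=K^3(J+1)$. From (6), $b\le2K$ and $b^J\ge(J+1)^3$, we obtain

$$\bar T\le44\Gamma\tau_J,\qquad4\log_2(6\bar T)\le\Lambda,\qquad128(J+1)b^{2J}K^4\Lambda^2\le\Gamma.\tag{8}$$

For a list $\mathcal A$ of multipliers, write $P_{\mathcal A}(\lambda)=\prod_{c\in\mathcal A}(1-c\lambda)$.

**Lemma 1.** *Let $0\le\lambda\le1$ and $\xi=\tau_i\lambda$.*

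*(a) $|P_{\mathcal B_i}(\lambda)|\le(1+\xi)^{-3}$.*

*(b) If $\mathcal A$ is the initial part of $\mathcal B_{i+1}$ ending with its $r$th child, then $|P_{\mathcal A}(\lambda)|\le(1+\xi)^{-r}$. If the next entry is a long step from $\mathcal C_d$, then also $(\xi+K^{-2})|P_{\mathcal A}(\lambda)|\le5/d^2$.*

*(c) Every final part $\mathcal A$ of a block satisfies $|P_{\mathcal A}(\lambda)|\le K^{2q}$.*

**Proof.** We first show that $F_d(\xi)^2\le(1+d^2\xi)^{-1}$ on $[0,1]$. Up to the first root, (5) gives $0\le F_d(\xi)\le e^{-2d^2\xi/3}$. Beyond that root, $(2d+1)^2\xi\ge4$, so

$$F_d(\xi)^2\le\frac1{(2d+1)^2\xi}\le\frac1{1+d^2\xi}.$$

Hence $|P_{\mathcal C_d}(\xi)|\le(1+d^2\xi)^{-3}$ on $[0,1]$.

Within a cycle, the factors $|1-a\xi|$ that are at most one precede those that exceed one. The partial products therefore decrease in modulus and then increase to a value at most one. Thus every initial product of the factors $1-a_j\xi$ has modulus at most one when $\xi\le1$. When $\xi\ge1$, we use instead

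$$|1-a_j\xi|\le K^2\xi\le K^2(1+\xi)\le(1+\xi)^m.\tag{9}$$

Part (a) holds at level zero because $1-\lambda\le e^{-\lambda}\le(1+\lambda/3)^{-3}$. Assume it at level $i$. For $\xi\le1$, the cycle $\mathcal C_K$ gives it at level $i+1$. For $\xi\ge1$, (9) gives

$$|P_{\mathcal B_{i+1}}(\lambda)|\le(1+\xi)^{mq-3m(q+1)}\le(1+\xi)^{-3m}\le(1+K^2\xi)^{-3}.$$

In (b), the list contains $r$ children and at most $r/m$ long steps, so the first bound follows in the same two cases. For the second, note that $K^{-2}|P_{\mathcal A}|\le d^{-2}$. If $\xi\ge1$, then $r\ge m$ gives $\xi|P_{\mathcal A}|\le K^{-2}$. If $\xi\le1$, then $\xi|P_{\mathcal A}|\le4/d^2$. This is trivial for $d=1$, and otherwise follows from the completed cycle $\mathcal C_{d/2}$.

For (c), a final part of $\mathcal B_{i+1}$ consists of a possibly empty final part of a child, followed by whole children and long steps. Each of these long steps is followed by $m$ children. The whole children and long steps therefore contribute at most one if $\xi\ge1$ or $\xi\le K^{-2}$, and at most $K^{2q}$ otherwise. Repeat this decomposition at the lower levels. For fixed $\lambda$, at most one level satisfies $K^{-2}<\tau_i\lambda<1$. □

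Put $T_k=\sum_{j<k}c_j$. Call a nonempty index interval $[s,e)$ of unshortened steps *regular* if it is either

1. an initial part of a block, ending with a child; or
2. an initial part of the schedule, ending with one of the blocks listed in Step 2.

We call the blocks listed in Step 2 *outer blocks*.

**Lemma 2.** *If $[s,e)$ is regular and $s\le j<e$, then $P_j(\lambda)=\prod_{j<l<e}(1-c_l\lambda)$ satisfies*

$$|P_j(\lambda)|\le\frac{\Gamma^3}{(1+(T_e-T_j)\lambda)^2}\quad(0\le\lambda\le1).$$

*Moreover, $\sum_{j=s}^{e-1}c_j/(T_e-T_j)\le\Lambda$.*

**Proof.** Since $c_{e-1}=1$, the first claim is clear for $j=e-1$. Let $j<e-1$.

Suppose that some block contains both $j$ and $e-1$, and let the smallest such block have level $i+1$. The steps after $j$ consist of a final part of a child, followed by whole children and long steps that end with a child. The first portion contributes at most $K^{2q}$.

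Put $\xi=\tau_i\lambda$. For $\xi\le1$, the second portion contributes at most $K^{2q}(1+\xi)^{-3}$. For $\xi\ge1$, it contributes at most $K^2\xi(1+\xi)^{-3}$ by (9), because its last long step is followed by at least one child and every other by $m$ children. Hence

$$|P_j(\lambda)|\le K^{4q}(1+\tau_i\lambda)^{-2},\qquad T_e-T_j\le44\Gamma\tau_i.$$

If no block contains both indices, the steps after $j$ form a final part of an outer block followed by whole outer blocks. The same bounds hold, with $i$ the level of the last one. The first claim now follows from $44^2K^{4q}\le\Gamma$.

Finally, $c_j/(T_e-T_j)\le\ln\frac{T_e-T_j}{T_e-T_{j+1}}$ for $j<e-1$. The sum is thus at most $1+\ln\bar T\le\Lambda$. □

Write $D_k=D_k(c_k)$, $G_k=\nabla^2h(x_k)$, and

$$S_k=\sum_{j<k}D_j,\qquad Q_k=\sum_{j<k}\|g_{j+1}-g_j\|^2.$$

Expanding squares gives

$$\|g_k\|^2=\|g_0\|^2-2S_k+Q_k.\tag{10}$$

**Lemma 3.** *Every step of the epoch satisfies $\|g_k\|^2\ge\frac12\|g_0\|^2$ and*

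$$h_k-h_{k+1}\ge c_k(\|g_k\|^2-D_k)\ge\frac{1+\mu}2c_k\|g_k\|^2.\tag{11}$$

*In particular, it passes the monotone test (3), and $\|x_{k+1}-x^*\|\le\|x_k-x^*\|$.*

**Proof.** Before the step we have $S_k<\Theta$, so (10) gives $\|g_k\|^2\ge(1-2\delta)\|g_0\|^2$. Thus $D_k\le2\Theta\le4\delta\|g_k\|^2$. Convexity gives $h_k-h_{k+1}\ge c_kg_{k+1}^Tg_k$, which proves (11). Finally,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2c_k(h_k-h(x^*))+c_k^2\|g_k\|^2,$$

and the last term is at most $2c_k(h_k-h_{k+1})$. □

By (10), an interrupted epoch reduces the gradient norm if $Q_k$ is not much larger than $S_k$. We prove this by induction. In Lemmas 4–6, fix an index $\bar k$ such that

$$\text{step }\bar k\text{ is performed in this epoch, and }Q_{\bar k}\le2\Theta.\tag{12}$$

Then $S_{\bar k}<\Theta$, and all earlier steps are unshortened.

**Lemma 4.** *For $0\le j\le k\le\bar k$,*

$$\|g_j-g_k\|\le\Lambda\sqrt\Theta,\qquad\|g_j-g_k-G_k(x_j-x_k)\|\le M\Lambda^2\Theta\,(T_k-T_j).$$

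**Proof.** Let $j<k$. All sums below run over $j\le l<k$. By (11) and convexity,

$$\sum c_l(\|g_l\|^2-D_l)\le h_j-h_k\le\sum c_lg_j^Tg_l.$$

Together with (10), this yields

$$\sum c_l\|g_l-g_j\|^2\le\sum c_l\bigl(\|g_j\|^2-\|g_l\|^2+2D_l\bigr)\le2\Theta(T_k-T_j).\tag{13}$$

The indices $l$ with $T_k-T_{l+1}\le\frac12(T_k-T_j)$ carry at least half of the weight $\sum c_l$. By (13), one of them has $\|g_l-g_j\|\le2\sqrt\Theta$. By (12), it also has $\|g_{l+1}-g_j\|\le4\sqrt\Theta$.

Repeat this argument with $l+1$ in place of $j$. Since all multipliers are at least $1/3$, we reach $k$ in at most $\log_2(6\bar T)$ rounds. This proves the first bound.

For $x,y\in\mathcal L$, $u=y-x$ and a unit vector $v$, Taylor's formula gives

$$v^T\bigl(\nabla h(y)-\nabla h(x)-\nabla^2h(x)u\bigr)=\int_0^1(1-\theta)\nabla^3h(x+\theta u)[u,u,v]\,d\theta.$$

Hence H3 implies

$$\|\nabla h(y)-\nabla h(x)-\nabla^2h(x)u\|\le M\,u^T(\nabla h(y)-\nabla h(x)).\tag{14}$$

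We apply this with $x=x_k$ and $u=x_j-x_k=\sum c_lg_l$. The second bound follows because

$$2g_l^T(g_j-g_k)=\|g_j\|^2-\|g_k\|^2+\|g_k-g_l\|^2-\|g_j-g_l\|^2\le2\Theta+\Lambda^2\Theta\le2\Lambda^2\Theta.\qquad\square$$

Set $\omega=\Gamma^5M\Theta$.

**Lemma 5.** *Let $[s,e)$ be regular, with polynomial $P(\lambda)=\prod_{s\le j<e}(1-c_j\lambda)$, and let $e\le k\le\bar k$. Then $z=g_e-P(G_k)g_s$ satisfies*

$$\|z\|\le\omega(T_k-T_s).$$

*If the interval is of the first kind and $k=e$, then also $\|G_kz\|\le\omega$.*

**Proof.** Put $A=G_k$ and $\rho_j=g_j-g_k-A(x_j-x_k)$. Then $0\preceq A\preceq I$ and

$$g_{j+1}-\rho_{j+1}=(I-c_jA)(g_j-\rho_j)-c_jA\rho_j.$$

Consequently,

$$z=\rho_e-P(A)\rho_s-\sum_{j=s}^{e-1}c_jAP_j(A)\rho_j.$$

Lemmas 1 and 2 give $\|P(A)\|\le1$ and $\|A^rP_j(A)\|\le\Gamma^3(T_e-T_j)^{-r}$ for $r=1,2$. By Lemma 4,

$$\|z\|\le M\Lambda^2\Theta\,(2+\Gamma^3\Lambda)(T_k-T_s).$$

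For the second claim, let the block have level $i+1$. Then $\rho_e=0$, $\|AP(A)\|\le1/\tau_i$ and $T_e-T_s\le22K^2\tau_i$. Using $\|\rho_j\|\le M\Lambda^2\Theta(T_e-T_j)$ in each term, we find

$$\|Az\|\le M\Lambda^2\Theta\,(22K^2+\Gamma^3\Lambda).$$

Both claims follow from (8). □

Let $\phi(\xi)=\xi/(1+\xi)$. We identify an occurrence $W$ of a block with its set of step indices. If $W$ has level $i$ and first index $s\le\bar k$, define

$$V(W)=\sum_{k\in W,\ k\le\bar k}\|g_{k+1}-g_k\|,\qquad E(W)=\max_{k\in W,\ k\le\bar k}\|\phi(\tau_iG_k)g_s\|.$$

The quantity $E(W)$ measures the part of the incoming gradient that lies in directions of curvature about $1/\tau_i$ or more.

**Lemma 6.** *Every such block satisfies $V(W)\le4b^i\bigl(E(W)+\Gamma\omega\tau_i\bigr)$.*

**Proof.** By (14) and $D_k\le2\Theta$, every step satisfies

$$\|g_{k+1}-g_k\|\le c_k(\|G_kg_k\|+\omega).\tag{15}$$

If the step is shortened, (15) remains true with the scheduled multiplier in place of $c_k$. At level zero, the claim follows from $\lambda\le4\phi(\lambda/3)$ on $[0,1]$.

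Let $W$ have level $i+1$, and write $E=E(W)$. Consider a long step $k\le\bar k$ with scheduled multiplier $\tau_ia$, where $a$ belongs to $\mathcal C_d$. If $P$ is the polynomial of $[s,k)$ and $\xi=\tau_i\lambda$, Lemma 1(b) gives

$$\tau_ia\lambda|P(\lambda)|=a(\xi+K^{-2})|P(\lambda)|\,\phi(\tau_{i+1}\lambda)\le\frac{5a}{d^2}\phi(\tau_{i+1}\lambda).$$

By (15) and Lemma 5, $\|g_{k+1}-g_k\|\le5aE/d^2+2\omega\tau_ia$. There are $p+1$ cycles, and $\mathcal C_d$ has sum at most $8d^2$. The total contribution $V_0$ of the long steps therefore satisfies

$$V_0\le40(p+1)E+22\omega\tau_{i+1}\le22mE+22\omega\tau_{i+1}.\tag{16}$$

Next, let $W'$ be the $(r+1)$st child, with first index $s'\le\bar k$. Let $[s,e)$ end with the $r$th child, taking $e=s$ if $r=0$. Either $s'=e$, or step $e$ is a long step and $s'=e+1$. By Lemma 1(b), the polynomial $P$ of $[s,e)$ satisfies

$$\phi(\xi)|P(\lambda)|\le\frac{K^{-2}+\xi}{(1+\xi)^{r+1}}\phi(K^2\xi)\le\Bigl(K^{-2}+\frac1{r+1}\Bigr)\phi(K^2\xi).$$

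Applying Lemma 5 for each $k\in W'$ with $k\le\bar k$ gives

$$E(W')\le\Bigl(K^{-2}+\frac1{r+1}\Bigr)E+22\omega\tau_{i+1}+\|g_{s'}-g_e\|.$$

There are at most $K^2/2$ children, and $\frac32+\ln(K^2/2)\le m$. Hence

$$\sum_{W'}E(W')\le mE+11K^2\omega\tau_{i+1}+V_0.\tag{17}$$

The induction hypothesis, (16) and (17) now yield

$$V(W)=V_0+\sum_{W'}V(W')\le4b^i\Bigl(45mE+(44+11K^2+\tfrac12\Gamma)\omega\tau_{i+1}\Bigr).$$

Since $b=45m$, this proves the claim. □

**Lemma 7.** *At every iterate of the epoch, $Q_k\le S_k+\Theta/2$. Its final gradient $g_+$ satisfies*

$$\|g_+\|^2\le\begin{cases}(1-\delta/2)\|g_0\|^2,&\text{if the epoch is interrupted},\\(1+\delta/2)\|g_0\|^2,&\text{if it is complete}.\end{cases}$$

*A complete epoch decreases $h$ by at least $\tau_J\|g_0\|^2/4$.*

**Proof.** The first claim holds at $k=0$. Suppose that it holds at $\bar k$ and that step $\bar k$ is performed. Then (12) holds.

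The steps in the initial list $\mathcal B_0^\Gamma$ have $c_k\le1$. The average Hessian along each of them lies between $0$ and $I$, so $\|g_{k+1}-g_k\|^2\le c_kD_k\le D_k$. These steps contribute at most $S_{\bar k+1}$ to $Q_{\bar k+1}$. This settles the case $J=0$.

Let $J\ge1$, and let $W$ be an outer block of level $i+1$ with first index $s\le\bar k$. It is preceded by $\Gamma$ outer copies of $\mathcal B_i$. The polynomial $P$ of $[0,s)$ thus satisfies $|P(\lambda)|\le(1+\Gamma\tau_i\lambda)^{-1}$. For $0<\lambda\le1$, it follows that

$$\frac{\phi(\tau_{i+1}\lambda)|P(\lambda)|}{1-P(\lambda)}\le\frac{K^2}\Gamma,\qquad\frac{\phi(\tau_{i+1}\lambda)}{1-P(\lambda)}\le2.$$

For $k\in W$ with $k\le\bar k$, Lemma 5 gives

$$(I-P(G_k))g_s=P(G_k)(g_0-g_s)+z,\qquad\|z\|\le\omega\bar T.$$

Since $\phi(0)=0$, these relations and Lemma 4 imply

$$E(W)\le K^2\Lambda\sqrt\Theta/\Gamma+88\Gamma\omega\tau_J.$$

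By (7) and $M\le\chi/R$, we have $\Gamma\omega\tau_J\le\sqrt\Theta/\Gamma$. Lemma 6 then gives

$$V(W)\le8b^JK^2\Lambda\sqrt\Theta/\Gamma.$$

There are at most $J\Gamma$ such blocks. By (8),

$$Q_{\bar k+1}\le S_{\bar k+1}+\sum_WV(W)^2\le S_{\bar k+1}+\frac{64Jb^{2J}K^4\Lambda^2}\Gamma\Theta\le S_{\bar k+1}+\frac\Theta2.$$

This completes the induction. Equation (10) now gives $\|g_k\|^2\le\|g_0\|^2-S_k+\Theta/2$, and hence both bounds on $g_+$. The decrease in a complete epoch follows from Lemma 3 and $\bar T\ge\tau_J$. □

**Theorem 1.** *(Accelerated Convergence) Given $\eta>0$, choose the least $p\ge9$ with $b^{13}\le K^\eta$. Assume H1–H3 and $\kappa\ge\max\{2,\chi^{2/3}\}$. Every accepted step of Algorithm 1 passes the monotone test (3). The algorithm stops after at most*

$$C\,\chi^{1/3}\kappa^{1/2+\eta}$$

*gradient evaluations, including those at rejected trial points, where $C$ depends only on $\eta$ and $\mu$. Its output satisfies $\|\nabla h(x)\|\le\varepsilon$ and $h(x)-h(x^*)\le R\varepsilon$.*

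**Proof.** Below, $C$ denotes varying constants that depend only on $\eta$ and $\mu$. By Lemma 3, all steps pass the test and all iterates lie within distance $R$ of $x^*$. With $L=1$, smoothness and convexity give

$$\tfrac12\|g_k\|^2\le h_k-h(x^*)\le R\|g_k\|.\tag{18}$$

At the starting point, the gradient norm is at most $R$ and the gap is at most $R^2/2$.

*Cost of an epoch.* Let its initial gradient norm be $\gamma>\varepsilon$. If $J\ge1$, then (7) gives

$$K^{2J}\le C\kappa\chi^{-2/3}.$$

This also holds for $J=0$, because $\kappa\ge\chi^{2/3}$. Put $\theta=\eta/26$, so that $b\le K^{2\theta}$. Then $b^J\le C\kappa^\theta$ and $\Gamma_{J+1}\le C\kappa^{3\theta}$. By (6), the schedule has at most

$$2\Gamma_J(bK)^J\le C\kappa^{1/2+4\theta}\chi^{-1/3}\tag{19}$$

entries.

Bisection occurs at most once per epoch. While $D_k(c)\le2\Theta$, the function $h$ decreases along the ray, so H2 gives $D_k'(c)\le\|g_k\|^2\le2\gamma^2$. The target interval in Step 3 therefore has length at least $\delta/2$. Bisection finds it in at most $C\ln\kappa$ evaluations.

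*Number of epochs.* Condition (7) fails at $J+1$, so

$$\tau_J\gamma\ge\frac R{K^2\Gamma_{J+1}^7\chi\sqrt\delta}\ge\frac R{C\kappa^{21\theta}\chi^{2/3}}.$$

By Lemma 7 and (18), a complete epoch multiplies the gap by at most $1-(C\kappa^{21\theta}\chi^{2/3})^{-1}$.

Suppose that the algorithm has not stopped after $N_1$ complete and $N_2$ interrupted epochs. The gap still exceeds $\varepsilon^2/2$, and hence

$$N_1\le C\kappa^{21\theta}\chi^{2/3}\ln\kappa.$$

Lemma 7 also gives $\varepsilon^2<R^2e^{\delta(N_1-N_2)/2}$, so $N_2\le N_1+4\delta^{-1}\ln\kappa$.

Multiplying the number of epochs by their cost bounds the evaluations by $C\chi^{1/3}\kappa^{1/2+25\theta}\ln^2\kappa$, which is at most $C\chi^{1/3}\kappa^{1/2+\eta}$. The bound on the final gap follows from (18). □

**Remark 2.** The tolerance $\varepsilon$ enters only the stopping test, and $h$ decreases at every step. For each fixed function satisfying H1–H3, the error at the current iterate after $N$ evaluations is therefore $O(N^{-2/(1+2\eta)})$.

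## 4. A Worst-Case Test Problem

We now show that the factor $\chi^{1/3}$ is unavoidable. The test function combines two obstacles. A convex valley with many slight bends limits the progress of each step, and a quadratic with a dense spectrum limits how often long steps can occur.

We use two classical inequalities [22]. If $P$ has degree at most $N$ and $\|P\|=\max_{[0,1]}|P|$, then

$$\|P'\|\le2N^2\|P\|,\qquad|P(-a)|\le e^{2N\sqrt a}\|P\|\quad(a>0).\tag{20}$$

The first is Markov's inequality. The second follows from the extremal growth of Chebyshev polynomials.

**Theorem 2.** *(Lower Bound) There are absolute constants $c_*,\kappa_0>0$ with the following property. Let $L,R,\varepsilon>0$ and $M\ge0$ satisfy $\kappa\ge\kappa_0$ and $\chi\le\sqrt\kappa$. There exist a dimension $n$, a function $h$ and a point $x_0$ satisfying H1–H3 such that every sequence*

$$x_{k+1}=x_k-c_kg_k/L,\qquad c_k\ge0,$$

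*that stays in $\mathcal L$ has $\|g_k\|>\varepsilon$ for all $k<c_*\chi^{1/3}\sqrt\kappa/\ln\kappa$.*

**Proof.** Rescaling the variables and the objective preserves $\kappa$ and $\chi$. We may therefore take $L=1$ and any convenient value of $R$. Throughout, $\kappa_0$ is sufficiently large.

First suppose that $\chi\le\ln^3\kappa$. Take $n=\lfloor\sqrt\kappa/3\rfloor$, $R=\sqrt n$, $x_0=0$ and the classical chain quadratic

$$h(y)=\tfrac18\Bigl((1-y_1)^2+\sum_{i<n}(y_i-y_{i+1})^2\Bigr).$$

After fewer than $n$ steps, $y_n=0$. Since $\sum_ii\,\partial_ih(y)=(y_n-1)/4$, the gradient norm is then at least $R/(4n^2)>\varepsilon$. This proves the claim in the first case.

From now on, suppose that $\chi>\ln^3\kappa$.

*The function.* Put $U=\kappa/240$, $R=4U$ and $\varepsilon=1/60$. Define

$$\beta=\frac\chi{20U},\quad\nu=\Bigl\lfloor\Bigl(\frac\chi{400\ln\kappa}\Bigr)^{2/3}\Bigr\rfloor,\quad w=\frac U\nu,\quad\zeta=\frac1{\sqrt\nu},\quad d=\lceil4\kappa^2\rceil.$$

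These parameters satisfy

$$\beta\zeta w\ge20\ln\kappa,\qquad\nu\ge48\ln\kappa,\qquad\beta^2U\le0.6,\qquad\beta^{-1}\le\kappa.\tag{21}$$

Let $\sigma(v)=\beta^{-2}\ln(1+e^{\beta v})$. For $x=(u,y,z)\in\mathbb R\times\mathbb R^\nu\times\mathbb R^d$, set

$$h(x)=\frac{(u-U)^2}{2U}+\sum_{j=1}^\nu\Bigl[\sigma\bigl(\zeta(u-jw)-y_j\bigr)+\sigma(y_j-2\zeta U)\Bigr]+\frac12\sum_{i=1}^d\frac idz_i^2.$$

Start from $u=0$, $y=0$ and $z_i=d^{-1/2}$.

We have $0\le\sigma''\le1/4$ and $|\sigma'''|\le\beta\sigma''$. Since $\nu\zeta^2=1$, the Hessian lies between $0$ and $I$. Each argument of $\sigma$ has gradient of norm at most $\sqrt2$, so H3 holds with constant $\sqrt2\beta\le(\chi-1)/R=M$.

By (21), $2\nu\sigma(-\zeta w)\le1$, and hence $h(x_0)\le U<\sigma(0)$. Thus **every argument of $\sigma$ is negative on $\mathcal L$**. On this set we also have $|u-U|\le\sqrt2U$, and consequently $|y_j|\le2\zeta U$ and $\|y\|\le2U$. The set $\mathcal L$ is compact, and a minimizer has $z=0$, so H1 holds with $R=4U$.

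Suppose that $x\in\mathcal L$ has $u\le U/2$. Replacing $(u,y)$ by $(U,\zeta U\mathbf 1)$ moves $x$ by at most $4U$ and lowers $h$ by at least $U/8-1$. Convexity gives $\|\nabla h(x)\|>1/60$.

It therefore suffices to bound the first index $N$ with $u_N>U/2$. We may assume that it exists and that $N\le\kappa$.

*Restriction imposed by the quadratic.* Let $P(\lambda)=\prod_{k<N}(1-c_k\lambda)$. At $x_N$ we have $z_i=P(i/d)/\sqrt d$. Since $h(x_N)\le U$,

$$|P(i/d)|\le d\sqrt{2U}\qquad(1\le i\le d).$$

Every point of $[0,1]$ is within $1/d$ of this grid. Markov's inequality and $d\ge4N^2$ imply $\|P\|\le2d\sqrt{2U}\le\kappa^3$. Applying (20) to $P'(0)$ and $P(-1/w)$ gives

$$\sum_{k<N}c_k\le2\kappa^5,\qquad\sum_{k<N}\ln\Bigl(1+\frac{c_k}w\Bigr)\le3\ln\kappa+\frac{2N}{\sqrt w}.\tag{22}$$

*Restriction imposed by the valley.* Fix $k<N$. Put $\bar u_k=\max_{l\le k}u_l$ and $j=\lceil\bar u_k/w\rceil+1\le\nu$. We claim that $|y_j|\le\zeta w/2$ at all of $x_0,\dots,x_{k+1}$.

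This holds at $x_0$. Whenever it holds at $x_l$ with $l\le k$, both arguments of $\sigma$ that contain $y_j$ are at most $-\zeta w/2$. Then

$$|\partial_{y_j}h(x_l)|\le\sigma'(-\zeta w/2)\le\beta^{-1}\kappa^{-10}.$$

By (22), all such steps together move $y_j$ by at most $2\beta^{-1}\kappa^{-5}\le\zeta w/2$. The claim follows by induction.

At $x_{k+1}$, the argument $\zeta(u-jw)-y_j$ is negative. Hence $u_{k+1}<jw+w/2\le\bar u_k+3w$. Also, $-\partial_uh\le\sqrt2$ on $\mathcal L$. Together these bounds give

$$\bar u_{k+1}-\bar u_k\le\min\{2c_k,3w\}\le4w\ln(1+c_k/w).$$

Summing over $k<N$ and using (22), we obtain

$$U/2\le12w\ln\kappa+8N\sqrt w.$$

By (21), the first term on the right is at most $U/4$. Therefore $N\ge\sqrt{U\nu}/32$, which is at least an absolute constant times $\sqrt\kappa\,(\chi/\ln\kappa)^{1/3}$. □

**Remark 3.** The function in Theorem 2 is fixed before the multipliers are chosen. The bound therefore holds even for a rule that knows $h$ completely. It covers Cauchy steps for arbitrary $B_k$, scalar models $B_k=b_kI$, and Barzilai–Borwein steps, under any of the acceptance tests of [1–3] with any memory length.

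**Remark 4.** Taking $\chi=\sqrt\kappa$ gives the lower bound $\Omega(\kappa^{2/3}/\ln\kappa)$ for these methods on general smooth convex functions. Some assumption beyond H1 and H2 is thus necessary for them to approach the exponent $1/2$.

## 5. Conclusions

For convex quasi-self-concordant functions with $\chi\le\sqrt\kappa$, the best dimension-free complexity of negative gradient steps that stay in the initial level set is

$$(1+MR)^{1/3}\,(LR/\varepsilon)^{1/2+o(1)}.$$

For fixed $MR$, an adaptive radius alone therefore comes arbitrarily close to the exponent of momentum methods. A monotone algorithm achieves this, so the classical non-monotonic tests offer no polynomial worst-case gain in this setting.

These results do not cover quasi-Newton steps, including the BFGS steps used in the experiments of [5]. It remains open whether the factor $\kappa^\eta$ can be removed, whether a rule with moderate constants attains the same bound, and whether leaving the initial level set improves the factor $(1+MR)^{1/3}$.
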